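# Is a Benign Landscape Worth More Than Convexity?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters a smooth model needs if local search is to succeed on it whatever the labels are. The architecture and the loss are arbitrary. For every finite concept class and input distribution, if the smallest convex model has $m$ parameters, then the smallest model whose second-order stationary points all predict well has $\sqrt{2m}+O(1)$ parameters. This relation fails when the labels are noiseless and the input distribution is arbitrary. Parities of $n$ bits then have such a model with $(n+1)^2$ parameters, while every convex model needs $2^{\Omega(n)}$.

## Introduction

A common way to justify local search in machine learning is to prove that the objective has no bad local minima. In many known cases, the reason is that a convex problem in a larger space stands behind the non-convex one (Burer and Monteiro 2003; Zheng, Pai, and Tang 2023; Levin, Kileel, and Boumal 2025). It has been unclear whether this is forced. Could a well-designed architecture and loss have a benign landscape for all data, with far fewer parameters than any convex model? We answer this question for binary classification:

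- If the labels are arbitrary, a benign model with $p$ parameters can always be replaced by a convex one with at most $(p+1)(p+2)/2$ parameters. Conversely, a smooth convex model with $m$ parameters can be compressed into a benign one with fewer than $\sqrt{2m}+4$. This determines the size of the smallest benign model up to an additive constant.
- A small amount of label noise forces bad second-order stationary points on every model for parities of subexponential size. No complexity assumption and no bound on precision is needed.
- If the labels are noiseless, strict saddle points can save exponentially many parameters.

Let $X$ be a finite set of inputs, $Z=X\times\{\pm1\}$ the set of examples $z=(x,y)$, and $H\subseteq\{\pm1\}^X$ a nonempty concept class. A predictor is a function $f:X\to[-1,1]$, viewed as a randomized classifier. Its error under a distribution $D$ on $Z$ is
$$\operatorname{err}_D(f)=\tfrac12\mathbb E_D|y-f(x)|=\tfrac12\big(1-\mathbb E_D[yf(x)]\big).$$

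### Benign models

**Definition 1.** A *model with $p$ parameters* consists of coercive $C^2$ losses $\ell_z:\mathbb R^p\to\mathbb R$, one for each $z\in Z$, and an arbitrary map $w\mapsto f_w$ from parameters to predictors. Its risk is $L_D=\mathbb E_{z\sim D}\ell_z$. The model is *convex* if every $\ell_z$ is convex.

**Definition 2.** Fix $\varepsilon\in(0,1/2]$ and a set $\mathcal D$ of distributions. A model is *first-order* (respectively, *second-order*) *benign* on $\mathcal D$ if, for each $D\in\mathcal D$, every first-order (respectively, second-order) stationary point $w$ of $L_D$ satisfies
$$\operatorname{err}_D(f_w)<\min_{h\in H}\operatorname{err}_D(h)+\varepsilon .$$

The two notions coincide for convex models. The second permits strict saddles, which gradient descent avoids (Lee et al. 2016). Definition 1 covers every smooth network with a smooth nonnegative loss and weight decay. Some condition like coercivity is needed, since local minima can otherwise be removed by sending them to infinity (Sohl-Dickstein and Kawaguchi 2019).

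### Landscape design

Auer, Herbster, and Warmuth (1995) showed that the choice of loss decides whether a single neuron has a convex risk or exponentially many local minima. Ge, Lee, and Ma (2018) designed a benign objective for a class of one-hidden-layer networks with Gaussian inputs.

Most negative results concern a fixed architecture. Yun, Sra, and Jadbabaie (2019) construct bad local minima for networks with common activations. Venturi, Bandeira, and Bruna (2019) relate spurious valleys of one-hidden-layer networks to the dimension of the space that the network spans. Christof (2021) treats general conic approximation schemes, but with the squared loss and unbounded labels. These results leave open what a different loss and architecture could achieve.

Lower bounds of statistical-query type apply to general architectures (Kearns 1998; Shalev-Shwartz, Shamir, and Shammah 2017). They require inexact gradients and do not produce bad local minima. With precise gradients and a designed initialization, gradient descent can in fact simulate any sample-based learner (Abbe et al. 2021).

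More is known about the dimension of convex models. Finocchiaro, Frongillo, and Waggoner (2021) bound it through the linear constraints that optimality places on a distribution. Chornomaz, Moran, and Waknine (2025) prove lower bounds for general reductions to convex optimization in terms of the VC dimension and its dual, both of which are $O(n)$ for parities. The bound of Forster (2002) for parities is exponential, but it concerns linear predictors.

Our measure of size is the number of parameters alone. The lower bounds therefore hold regardless of conditioning and computational cost. In turn, the models that we construct may be very ill-conditioned and expensive to evaluate, and we make no claim about running time.

### Notation

A point $w$ is a *first-order stationary point* of $L$ if $\nabla L(w)=0$, and a *second-order stationary point* if also $\nabla^2L(w)\succeq0$. Smooth means $C^\infty$. Vectors carry the Euclidean norm and matrices the Frobenius norm. The pseudoinverse of $M$ is $M^+$. For a distribution $\nu$ of full support on $X$, we write $\|b\|_1=\mathbb E_\nu|b|$ and $\operatorname{dist}(h,V)=\min_{b\in V}\|h-b\|_1$. The set $\mathcal D_\nu$ consists of all distributions on $Z$ with input marginal $\nu$. The set $\mathcal D_H$ consists of all distributions, with any marginal, under which some $h\in H$ has error zero.

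## Main results

We consider three scenarios, in order of decreasing label noise. Short proofs follow their statements, and the others are in the Appendix.

### Arbitrary labels

Fix $H$, $\nu$ and $\varepsilon$. Let $p_1$ and $p_2$ be the least numbers of parameters of a first-order and a second-order benign model on $\mathcal D_\nu$. Let $p_{\rm cvx}$ be the least number for a convex benign model. One quantity governs all three.

**Definition 3.** The *linear dimension* $d$ is the least dimension of a subspace $V\subseteq\mathbb R^X$ with $\operatorname{dist}(h,V)<2\varepsilon$ for all $h\in H$.

**Theorem 1.** For every $H$, $\nu$ and $\varepsilon$,
$$d-1\le p_1\le p_{\rm cvx}\le d,\qquad \sqrt{2d}-2<p_2<\sqrt{2d}+4 .$$

Thus, first-order benign models save at most one parameter over convex ones, and permitting strict saddles saves a square root.

The lower bounds come from training on random labels. The count of derivatives in the next proof goes back to Kuiper's bound for tight immersions (Kuiper 1970), and Christof (2021) uses a related argument. The duality step is the one that Dachman-Soled et al. (2015) apply to polynomials.

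**Proposition 1.** For every model with $p$ parameters, there exist a point $w_0$ and subspaces $V_1,V_2\subseteq\mathbb R^X$ with
$$\dim V_1\le p+1,\qquad \dim V_2\le (p+1)(p+2)/2$$
and the following property. For every $h\in H$ and $i\in\{1,2\}$, there is $D\in\mathcal D_\nu$ such that $w_0$ is an $i$-th order stationary point of $L_D$ and
$$\operatorname{err}_D(f_{w_0})=\tfrac12,\qquad \operatorname{err}_D(h)=\tfrac12\big(1-\operatorname{dist}(h,V_i)\big).$$

*Proof.* Write $\ell_{(x,y)}=a_x+yb_x$. A distribution in $\mathcal D_\nu$ is specified by an arbitrary function $g(x)=\mathbb E[y\mid x]\in[-1,1]$, and its risk is
$$L_D=\mathbb E_\nu[a_x]+\mathbb E_\nu[g(x)b_x].$$
Let $w_0$ minimize the coercive function $\mathbb E_\nu[a_x]$. Let $V_1$ be spanned by $f_{w_0}$ and the functions $x\mapsto\partial_jb_x(w_0)$. Obtain $V_2$ by adding the functions $x\mapsto\partial_j\partial_lb_x(w_0)$.

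By the duality of $L^1$ and $L^\infty$, there is $g:X\to[-1,1]$ that is orthogonal to $V_i$ in $L^2(\nu)$ and has $\mathbb E_\nu[gh]=\operatorname{dist}(h,V_i)$. For this $g$, the derivatives of $L_D$ at $w_0$ of orders $1,\dots,i$ equal those of $\mathbb E_\nu[a_x]$. This gives stationarity. The two errors follow from $\mathbb E_\nu[gf_{w_0}]=0$ and the choice of $g$. ∎

For $i=2$, the point $w_0$ is generically a strict local minimizer. Indeed, add $\lambda\|w-\bar w\|^2$ to all losses, with any $\lambda>0$. Apply Sard's theorem to the $C^1$ map $w\mapsto\nabla\mathbb E_\nu[a_x](w)+2\lambda w$. For almost every $\bar w$, the random-label risk then has a positive definite Hessian at its minimizer, and $L_D$ has the same Hessian there.

The upper bound on $p_2$ comes from a general compression theorem.

**Theorem 2.** Let $c_z:\mathbb R^m\to\mathbb R$, $z\in Z$, be smooth, convex and coercive, and put $C_D=\mathbb E_Dc_z$. Suppose that $1\le m<k(k+1)/2$, and let $\delta>0$. There exist smooth coercive losses $\ell_z$ on $\mathbb R^{k+3}$ and a smooth map $\theta:\mathbb R^{k+3}\to\mathbb R^m$ such that, for every distribution $D$ on $Z$, every second-order stationary point $w$ of $L_D$ satisfies
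$$C_D(\theta(w))\le\min C_D+\delta,\qquad L_D(w)\le\min L_D+\delta .$$

The number of parameters does not depend on $\delta$. By the second inequality, every risk is $\delta$-global in the sense of Molybog and Lavaei (2020).

In the construction, one coordinate holds the address of a point of $\mathbb R^m$. The gradient at that point is arranged as a traceless $k\times k$ matrix, so that a large gradient has a substantial negative eigenvalue. Another $k$ coordinates detect this eigenvalue as negative curvature, as in the method of Burer and Monteiro (2003). One more coordinate records the address of the improved point. The last is a switch that lets the new address replace the old one. It is supplied by the following lemma.

**Lemma 1.** For $\sigma\in\{\pm1\}^T$ and $z\in Z$, let $A_z^\sigma:\mathbb R^q\to\mathbb R$ be smooth and coercive, or a constant if $q=0$. Put $A^\sigma_D=\mathbb E_DA^\sigma_z$. Assume that the stationary points of all convex combinations of the $A_z^\sigma$ lie in one bounded set.

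Call $(\sigma,v,D)$ *stable* if $v$ is a second-order stationary point of $A_D^\sigma$ and no flip of one bit of $\sigma$ decreases $A_D^\sigma(v)$. Let $\mathcal G$ be a relatively open set that contains all stable triples, and let $\kappa>0$.

Then there are smooth coercive losses $\ell_z$ on $\mathbb R^T\times\mathbb R^q$ such that, for every $D$:

1. $L_D(\phi,v)\ge\min_\sigma A^\sigma_D(v)$ everywhere.
2. Every second-order stationary point $(\phi,v)$ of $L_D$ satisfies $(\operatorname{sign}\phi,v,D)\in\mathcal G$ and $L_D(\phi,v)\le A_D^{\operatorname{sign}\phi}(v)+\kappa$.

*Proof of Theorem 1.* If a model is $i$-th order benign, Proposition 1 gives $\operatorname{dist}(h,V_i)<2\varepsilon$ for all $h\in H$. Hence $d\le p_1+1$ and $2d\le(p_2+1)(p_2+2)$, which proves the lower bounds.

For the upper bounds, we smooth the $L^1$ regression of Kalai et al. (2008). Let $\theta\mapsto b_\theta$ be a linear bijection from $\mathbb R^d$ onto a space as in Definition 3. Note that $d\ge1$. Let $f_\theta$ be $b_\theta$ clipped to $[-1,1]$, and set
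$$c_z(\theta)=\tfrac12\sqrt{(y-b_\theta(x))^2+\lambda^2}+\lambda\|\theta\|^2 .$$
For all $D\in\mathcal D_\nu$ and $h\in H$,
$$\operatorname{err}_D(f_\theta)\le C_D(\theta)\le\operatorname{err}_D(h)+\tfrac12\|h-b_\theta\|_1+\lambda\big(\tfrac12+\|\theta\|^2\big).$$
Since $H$ is finite, there are $\lambda>0$ and $\varepsilon'<\varepsilon$ with $\min C_D\le\min_h\operatorname{err}_D(h)+\varepsilon'$ for all $D\in\mathcal D_\nu$. Thus $p_1\le p_{\rm cvx}\le d$.

Finally, apply Theorem 2 with $\delta<\varepsilon-\varepsilon'$ and the least $k$ for which $k(k+1)/2>d$. The predictors $f_{\theta(w)}$ give a second-order benign model with $k+3$ parameters. Since $k(k-1)\le2d$, we have $k<\sqrt{2d}+1$. ∎

### Slightly corrupted labels

To apply these results to specific classes, we bound the linear dimension from below.

**Proposition 2.** Let $\chi_1,\dots,\chi_N:X\to\{\pm1\}$ be orthonormal in $L^2(\nu)$, and let $\gamma>0$. Suppose that for each $j$ some $h_j\in H$ has $\mathbb E_\nu[h_j\chi_j]\ge2\varepsilon+\gamma$. Then $d^2\ge\gamma^3N/32$.

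*Proof.* Let $V$ attain $d$. By the theorem of Lewis (1978), $V$ has a basis $e_1,\dots,e_d$ such that $\mathbb E_\nu[e_ie_l/S]=\mathbf 1[i=l]$, where $S=(\sum_ie_i^2)^{1/2}$ and $0/0=0$. In particular, $\mathbb E_\nu S=d$. For $b=\sum_i\beta_ie_i$ we have $|b|\le\|\beta\|S$, and so
$$\|\beta\|^2=\mathbb E_\nu[b^2/S]\le\|\beta\|\,\|b\|_1 .$$

Choose $b_j\in V$ with $\|h_j-b_j\|_1<2\varepsilon$. Its coefficient vector has norm at most $\|b_j\|_1\le2$. By Markov's inequality, the set $U=\{S\le2d/\gamma\}$ has measure at least $1-\gamma/2$. Therefore $\mathbb E_\nu[\chi_jb_j\mathbf 1_U]\ge\gamma/2$, and the Cauchy–Schwarz inequality gives $\sum_i(\mathbb E_\nu[\chi_je_i\mathbf 1_U])^2\ge\gamma^2/16$. Summing over $j$ and using Bessel's inequality,
$$N\gamma^2/16\le\mathbb E_\nu[S^2\mathbf 1_U]\le2d^2/\gamma. \qquad∎$$

**Corollary 1.** Let $H$ consist of $N$ orthonormal concepts, and let $0<\eta<1/2$. Consider any model with $p+2\le(\eta^3N)^{1/4}$. There is $D\in\mathcal D_\nu$ under which some concept has error at most $\eta$, while $L_D$ has a second-order stationary point with error exactly $1/2$.

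*Proof.* Take $\varepsilon=1/2-\eta$ and $\gamma=2\eta$. Proposition 2 gives $d\ge\frac12\sqrt{\eta^3N}>\dim V_2$. Some $h\in H$ therefore has $\operatorname{dist}(h,V_2)\ge1-2\eta$, and Proposition 1 applies. ∎

Let $\nu$ be uniform on $\{\pm1\}^n$ and let $\eta$ be fixed. Avoiding such points takes $\Omega(2^{n/4})$ parameters for parities. It takes $\Omega(n^{r/4})$ parameters for parities of a fixed number $r$ of bits, although these are computed by one-hidden-layer ReLU networks of width $O(r)$.

Proposition 2 also applies to halfspaces. For odd $r$, the majority of $r$ bits has correlation at least $1/\sqrt{2r}$ with their parity, up to sign. Taking the largest odd $r\le1/(18\varepsilon^2)$ and $\gamma=\varepsilon$ gives $p_2\ge n^{\Omega(1/\varepsilon^2)}$ for each small fixed $\varepsilon$ and large $n$.

### Noiseless labels

Noiseless labels with a known marginal leave only finitely many distributions, so we now let the marginal vary and work on $\mathcal D_H$. Call a model *confining* if there is $R>0$ such that $\langle w,\nabla\ell_z(w)\rangle>0$ for all $z$ whenever $\|w\|=R$. Every convex model is confining, because $\langle w,\nabla\ell_z(w)\rangle\ge\ell_z(w)-\ell_z(0)$.

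**Theorem 3.** For every $\varepsilon$, every class with $|H|\ge2$ has a smooth confining model that is second-order benign on $\mathcal D_H$ and has
$$\lfloor\log_2|H|\rfloor\,\big(1+\lceil\log_2|X|\rceil\big)$$
parameters.

**Theorem 4.** Let $H$ consist of the parities on $\{\pm1\}^n$ and their negations. For every confining model with $p\le2^{n/4-1}-2$, there is $D\in\mathcal D_H$ such that $L_D$ has a first-order stationary point with error exactly $1/2$.

For this class, Theorem 3 uses $(n+1)^2$ parameters. By Theorem 4, no convex model of subexponential size gives the same guarantee, however its predictor is computed from its parameters. Comparing Theorem 3 with Corollary 1 also shows that the noise in the corollary is essential.

## Conclusion

With arbitrary labels, the size of the smallest benign model is determined by a linear approximation problem, and non-convexity saves a square root of the parameters. With noiseless labels and arbitrary marginals, the saving can be exponential.

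Our lower bounds apply in particular to models whose second-order stationary points are all accurate global minimizers. Our constructions give accurate, and in Theorem 2 nearly global, local minimizers. We have not determined whether the same sizes can be reached with exactly global ones.

## Appendix

### Proof of Lemma 1

Fix $\zeta\in(0,1/4)$. Choose a smooth, odd, nondecreasing function $\psi$ that equals the identity on $[0,1-\zeta]$ and equals $1$ on $[2,\infty)$. Choose a smooth even function $W\ge0$ such that:

- $W''<0$ on $(-1+2\zeta,1-2\zeta)$;
- $W'>0$ on $(1-\zeta,\infty)$;
- $W\le\zeta$ and $|W'|\le\zeta$ on $[0,2]$;
- $W(\phi)=\phi^2$ for large $\phi$.

Define
$$\ell_z(\phi,v)=\sum_\sigma\Big(\prod_{t=1}^T\frac{1+\sigma_t\psi(\phi_t)}2\Big)A_z^\sigma(v)+\sum_{t=1}^TW(\phi_t).\tag{1}$$
The products are nonnegative and sum to one. This gives coercivity and the first assertion.

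As a function of $\phi_t$ alone, the risk is a constant plus $\psi(\phi_t)\Delta_t+W(\phi_t)$, where $\Delta_t$ does not depend on $\phi_t$. Consider a second-order stationary point. Strict concavity excludes $|\phi_t|<1-2\zeta$, and a nonzero derivative excludes $|\phi_t|>2$. Put $\sigma=\operatorname{sign}\phi$.

If $|\phi_t|\le1-\zeta$, stationarity gives $|\Delta_t|=|W'(\phi_t)|\le\zeta$. Otherwise, $\psi'(\phi_t)\sigma_t\Delta_t=-|W'(\phi_t)|<0$. In both cases,
$$\sigma_t\Delta_t\le\zeta,\qquad|\psi(\phi_t)-\sigma_t|\le2\zeta,\qquad W(\phi_t)\le\zeta.\tag{2}$$
Moreover, $v$ lies in the bounded set of the hypothesis. Hence $L_D(\phi,v)=A^\sigma_D(v)+O(\zeta)$ uniformly over these points, which gives the bound with $\kappa$ for small $\zeta$.

Suppose that $(\sigma,v,D)\notin\mathcal G$ occurs along a sequence $\zeta\to0$. Pass to a subsequence on which $\sigma$ is constant and $(v,D)$ converges to some $(v^*,D^*)$. By (2), the weights in (1) concentrate on $\sigma$, so $v^*$ is a second-order stationary point of $A^\sigma_{D^*}$. If $\sigma'$ is $\sigma$ with bit $t$ flipped, then
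$$\tfrac12\big(A^\sigma_{D^*}(v^*)-A^{\sigma'}_{D^*}(v^*)\big)=\lim\sigma_t\Delta_t\le0 .$$
The limit is thus stable and belongs to $\mathcal G$. This contradicts the openness of $\mathcal G$, so every sufficiently small $\zeta$ works. ∎

### Proof of Theorem 2

Add dummy coordinates with a common quadratic loss, so that $m=k(k+1)/2-1$. Identify $\mathbb R^m$ isometrically with the traceless symmetric $k\times k$ matrices. For $u\in\mathbb R^k$, put
$$Q(u)=uu^\top-\frac{\|u\|^2}{k}I .$$
Since $k\ge2$, we have $\|Q(u)\|\ge\|u\|^2/\sqrt2$. Choose $R$ such that $c_z(\theta)>c_z(0)$ for all $z$ whenever $\|\theta\|\ge R$. The closed ball $\mathcal B$ of radius $R$ contains the minimizers of every $C_D$.

*Step 1: the curvature test.* For $\theta\in\mathcal B$, let
$$E(u)=C_D(\theta+Q(u))+\|u\|^4 .$$
Its Hessian at $u=0$ is the traceless matrix $2\nabla C_D(\theta)$. Any traceless symmetric $M\succeq-\lambda I$ satisfies $\|M\|\le\|M+\lambda I\|\le\operatorname{tr}(M+\lambda I)=k\lambda$. Convexity gives $C_D(\theta)-\min C_D\le2R\|\nabla C_D(\theta)\|$. By uniform continuity, there is therefore $r>0$ such that, for all $D$ and $\theta\in\mathcal B$,
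$$\|u\|\le r\ \text{ and }\ \nabla^2E(u)\succeq-rI\quad\Longrightarrow\quad\max\{C_D(\theta),E(u)\}<\min C_D+\delta/2.\tag{3}$$
Set $\tau=\min\{r^4/3,\delta/4\}$.

*Step 2: the addresses.* For $\theta'\in\mathcal B$, define the open set
$$O(\theta')=\{\theta:\ c_z(\theta')<c_z(\theta)+\tau\text{ for all }z\}.$$
It contains $\theta'$, and $O(0)$ contains every $\theta$ with $\|\theta\|\ge R$. Finitely many such sets $O(\theta_1),\dots,O(\theta_J)$, with $\theta_1=0$, therefore cover $\mathbb R^m$. Take a smooth partition of unity $\rho_1,\dots,\rho_J$ subordinate to them, with $\rho_1=1$ outside a compact set.

Take a smooth curve $G:\mathbb R\to\mathcal B$ that equals $\theta_j$ on $[j-\frac14,j+\frac14]$ for each $j$ and vanishes outside $[0,J+1]$. Let $g(t)=\log(1+16t^2)$. This function is coercive, and $g''(t)<0$ for $|t|>1/4$.

*Step 3: two landscapes.* Let $\mu>0$. For $v=(u,s,t)\in\mathbb R^{k+2}$, define the smooth coercive functions
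$$
\begin{aligned}
A^+_z(v)&=c_z(G(s)+Q(u))+\|u\|^4-\tau+\mu\Big[s^2+\sum_j\rho_j(G(s)+Q(u))\,g(t-j)\Big],\\
A^-_z(v)&=c_z(G(t))+\mu\big[\|u\|^2+(s-t)^2+t^2\big].
\end{aligned}
$$

We check the boundedness hypothesis of Lemma 1. Suppose that $\max\{|s|,|t|\}>J+1$. If $|t|\ge|s|$, then $t\,\partial_tA^\pm_z>0$ for all $z$. If $|s|>|t|$, then $s\,\partial_sA^\pm_z>0$ for all $z$. Next, for large $\|u\|$ the factors $\rho_j$ are locally constant, and convexity gives
$$\langle u,\nabla_uA_z^+\rangle\ge2\big[c_z(G(s)+Q(u))-c_z(G(s))\big]+4\|u\|^4>0 .$$
Also $\langle u,\nabla_uA_z^-\rangle>0$. The stationary points of all convex combinations thus lie in a compact set $K$ that does not depend on $\mu$.

Both terms with the factor $\mu$ are nonnegative. Choose $\mu$ so small that, on $K$, both are less than $\tau$ and their Hessians in $u$ have norm at most $r$.

*Step 4: the stable triples.* At a stationary point of $A_D^-$, we have $u=0$ and $s=t$. There $A_D^+<C_D(G(t))\le A_D^-$, so no triple with $\sigma=-1$ is stable.

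Let $(+1,v,D)$ be stable, and put $\theta'=G(s)+Q(u)$. Since
$$0\le\partial_t^2A_D^+=\mu\sum_j\rho_j(\theta')g''(t-j),$$
some $j$ has $\rho_j(\theta')>0$ and $|t-j|\le1/4$. Then $G(t)=\theta_j$ and $\theta'\in O(\theta_j)$. It follows that
$$A_D^+(v)\le A_D^-(v)<C_D(\theta')+2\tau\le A_D^+(v)-\|u\|^4+3\tau .$$
Hence $\|u\|\le r$. With $\theta=G(s)$, the condition $\nabla_u^2A_D^+\succeq0$ gives $\nabla^2E(u)\succeq-rI$. We also have $A_D^+(v)<E(u)$. By (3),
$$C_D(G(s))<\min C_D+\delta/2,\qquad A_D^+(v)<\min C_D+\delta/2.\tag{4}$$

Apply Lemma 1 with $T=1$, $\kappa=\delta/4$, and the open set $\mathcal G$ defined by $\sigma=+1$ and (4). The resulting losses have $k+3$ parameters, and $\theta(w)=G(s)$ satisfies the first claim. The risk is at least $\min C_D-\tau$ everywhere, and it is at most $\min C_D+3\delta/4$ at its second-order stationary points. This proves the second claim. ∎

### Proof of Theorem 3

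We use the halving algorithm (Littlestone 1988) and find its counterexamples by precise queries, an idea also used by Abbe et al. (2021). Put $b=\lceil\log_2|X|\rceil$ and $\gamma=\varepsilon2^{-b-2}$. A query is a function $q:Z\to[-1,1]$. An answer $a\in\{\pm1\}$ to it is *valid* if $a\,\mathbb E_Dq\ge-\gamma$.

Start with $H'=H$ and repeat the following round $\lfloor\log_2|H|\rfloor$ times.

1. Let $f$ be a majority vote of $H'$, and let $S=\{(x,-f(x)):x\in X\}$. Ask $\mathbf 1_S-\varepsilon/2$. If the answer is $-1$, stop and output $f$.
2. Do the following $b$ times. Split $S$ as evenly as possible into $S_{+1}$ and $S_{-1}$, ask $\mathbf 1_{S_{+1}}-\mathbf 1_{S_{-1}}$, and replace $S$ by $S_a$, where $a$ is the answer.
3. Remove from $H'$ the concepts that disagree with the example left in $S$.

If the procedure has not stopped, it outputs a member of $H'$. If $S$ or $H'$ ever becomes empty, it stops with an arbitrary output.

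Suppose that $D\in\mathcal D_H$ has target $h$ and that all answers are valid. An output in step 1 has error at most $\varepsilon/2+\gamma<\varepsilon$. Otherwise, $D(S)+\gamma$ starts at $\varepsilon/2$ or more, and each split retains at least half of it. It ends at $2\gamma$ or more, so $S$ ends as one example of positive probability. Step 3 then keeps $h$ and removes at least half of $H'$. After the last round only $h$ remains. In every case, the output has error less than $\varepsilon$.

Pad each run with zero queries to length $T=\lfloor\log_2|H|\rfloor(1+b)$. For $\sigma\in\{\pm1\}^T$, let $q_t^\sigma$ be the $t$-th query and $f^\sigma$ the output when the answers are $\sigma$. The query $q_t^\sigma$ depends only on $\sigma_1,\dots,\sigma_{t-1}$. With $\lambda=\gamma/2$, define the constants
$$A_z^\sigma=-\sum_{t=1}^T\lambda^t\sigma_tq_t^\sigma(z).$$
If answer $t$ is invalid, flipping it lowers the $t$-th term of $A_D^\sigma$ by more than $2\gamma\lambda^t$. Earlier terms do not change, and later terms change by at most $4\lambda^{t+1}=2\gamma\lambda^t$ in total. Stability therefore implies that all answers are valid.

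Apply Lemma 1 without the variable $v$, taking
$$\mathcal G=\{(\sigma,D):\ D\notin\mathcal D_H\ \text{ or }\ \operatorname{err}_D(f^\sigma)<\varepsilon\}.$$
This set is open because $\mathcal D_H$ is closed. With the predictors $f^{\operatorname{sign}\phi}$, where $\operatorname{sign}0=1$, the model is second-order benign on $\mathcal D_H$. By (1), $\nabla\ell_z(\phi)-2\phi$ is bounded, so the model is confining. ∎

### Proof of Theorem 4

Identify each concept $h$ with its set of examples $\{(x,h(x)):x\in X\}$. We first prove a lemma, using a rescaling in the spirit of Forster (2002).

**Lemma 2.** Let $H$ be as in Theorem 4, and let $g_z\in\mathbb R^m$ for $z\in Z$. Suppose that $0\notin\operatorname{conv}\{g_z:z\in h\}$ for every $h\in H$. Then some $\xi\in\mathbb R^m$ satisfies $\langle\xi,g_z\rangle<0$ for all but at most $16m^2(m+1)$ examples.

*Proof.* Every example belongs to a concept, so all $g_z$ are nonzero. Suppose that no such $\xi$ exists. By separation, the origin stays in the convex hull of the $g_z$ after any $16m^2(m+1)$ or fewer examples are deleted. Repeated use of Carathéodory's theorem gives $r=16m^2+1$ disjoint nonempty sets $I_1,\dots,I_r$, each of size at most $m+1$, and weights $c_z>0$ with $\sum_{z\in I_i}c_zg_z=0$. Put
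$$M_i=\sum_{z\in I_i}c_z^2g_zg_z^\top\ne0,\qquad\beta=m/r .$$
Note that $\beta m<1/16$.

We claim that some probability vector $a$ satisfies
$$a_iM_i\preceq\beta\Sigma\ \text{ for all }i,\qquad\text{where }\Sigma=\sum_ja_jM_j .$$
Otherwise, the compact convex set of tuples $(a_iM_i-\beta\Sigma)_i$ can be strictly separated from the cone of negative semidefinite tuples. Evaluating the separating functional at the vertices of the simplex gives matrices $P_i\succeq0$ with
$$\langle P_i,M_i\rangle>\beta\langle P,M_i\rangle\ \text{ for all }i,\qquad\text{where }P=\sum_jP_j .$$
Since $P_i\preceq\operatorname{tr}(P^+P_i)P$, this forces $\operatorname{tr}(P^+P_i)>\beta$ for every $i$. Summing gives $\operatorname{rank}P>m$, which is impossible. The claim follows.

Set $v_z=\sqrt{a_i}\,c_z(\Sigma^+)^{1/2}g_z$ for $z\in I_i$, and $v_z=0$ for all other examples. On the range of $\Sigma$, which is nonzero,
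$$\sum_zv_z=0,\qquad\sum_zv_zv_z^\top=I,\qquad\|v_z\|^2\le\beta .$$

Draw $h$ uniformly from $H$. Its values at distinct inputs are uncorrelated, and $\mathbf 1[z\in h]=(1+yh(x))/2$. Hence
$$\mathbb E\Big\|\sum_{z\in h}v_z\Big\|^2=\frac14\sum_x\|v_{(x,1)}-v_{(x,-1)}\|^2\le\frac m2,$$
$$\mathbb E\Big\|\sum_{z\in h}v_zv_z^\top-\frac I2\Big\|^2\le\frac14\sum_z\|v_z\|^4\le\frac{\beta m}4 .$$
For some $h$, both quantities are at most twice these bounds. For this $h$, we have $\|\sum_{z\in h}v_z\|\le\sqrt m$ and $\sum_{z\in h}v_zv_z^\top\succeq I/4$.

By hypothesis, some $\xi$ has $\langle\xi,g_z\rangle>0$ for all $z\in h$. Then $\langle\Sigma^{1/2}\xi,v_z\rangle>0$ for every nonzero $v_z$ with $z\in h$, and such vectors exist. Let $e$ be the unit vector in the direction of $\Sigma^{1/2}\xi$. We obtain the contradiction
$$\frac14\le\sum_{z\in h}\langle e,v_z\rangle^2\le\sqrt\beta\sum_{z\in h}\langle e,v_z\rangle\le\sqrt{\beta m}<\frac14 .\qquad∎$$

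We now prove the theorem by a fixed-point argument of the kind used for supermajority voting by Greenberg (1979). Put $m=p+1$, so that $16m^3(m+1)<2^n$. For $z=(x,y)$, define
$$g_z(w)=\big(\nabla\ell_z(w),\ yf_w(x)\big)\in\mathbb R^m .$$
If $0\in\operatorname{conv}\{g_z(w):z\in h\}$ for some $w$ and $h$, then the coefficients of this convex combination form the required distribution. Suppose that this never happens.

Let $\mathcal B$ be the closed ball whose radius $R$ witnesses that the model is confining. For each interior point $a\in\mathcal B$, Lemma 2 gives $\xi_a\in\mathbb R^p$, $\lambda_a\in\mathbb R$, and a set $F_a$ of at most $16m^2(m+1)$ examples such that
$$\langle\xi_a,\nabla\ell_z(w)\rangle+\lambda_a\,yf_a(x)<0\qquad\text{for all }z\notin F_a\tag{5}$$
holds at $w=a$. The predictor in (5) is frozen at $a$, so (5) holds for all $w$ in a neighborhood $U_a$ of $a$. Choose $U_a$ disjoint from the boundary of $\mathcal B$.

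For a boundary point $a$, take $\xi_a=-a$, $\lambda_a=0$ and $F_a=\emptyset$. Then (5) holds on a neighborhood $U_a$, which we shrink so that $\langle a,w\rangle>0$ on it.

The ball has covering dimension $p$. It therefore has a finite continuous partition of unity $(\rho_i)$ such that each $\rho_i$ is supported in some $U_{a_i}$ and at most $p+1=m$ of them are nonzero at any point. The field $\sum_i\rho_i(w)\xi_{a_i}$ points strictly inward on the boundary. By Brouwer's theorem, it vanishes at some $w^*\in\mathcal B$.

The sets $F_{a_i}$ with $\rho_i(w^*)>0$ contain at most $16m^3(m+1)<2^n$ examples in total. Hence there is an input $x$ for which neither $(x,1)$ nor $(x,-1)$ belongs to any of them. Averaging (5) at $w^*$ with the weights $\rho_i(w^*)$ gives
$$y\sum_i\rho_i(w^*)\lambda_{a_i}f_{a_i}(x)<0$$
for both $y=1$ and $y=-1$. This is a contradiction. ∎
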